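# Multiplicative Forward Traces Are Minimax Optimal for Evaluating RLVR Updates with Bounded Carry-Over

Claude

*Autonomous unpublished manuscript*

## Abstract

The $N$-step forward trace corrects the local surrogate of reinforcement learning with verifiable rewards (RLVR) using the next $N-1$ likelihood ratios. Its existing bias bound grows as $(T-N)^2$ with the response length $T$, and so cannot explain why a short trace helps. We normalize the per-token terms of the surrogate and *multiply* them. The bias is then at most $2B(N)$, where $B(N)$ measures how much token updates change the risk of a fatal error $N$ or more positions later.

Suppose the token-level $\chi^2$-divergence and the total carry-over $B(0)$ are bounded, and the rollout success rate is bounded below. We prove that, for every decay profile of $B$, the best $N$ attains the minimax error for estimating the updated policy's reward, up to constants. Under exponential decay, the required $N$ does not depend on $T$, and the sample complexity is linear in $T$. In contrast, no average of per-rollout scores has sample complexity polynomial in $T$ and the inverse error, even without carry-over between positions. We also show that, when carry-over decays and no short window dominates, the original additive surrogate tracks the *logarithm* of the reward.

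## 1 Introduction

RLVR algorithms such as PPO and GRPO [1, 2] use responses from a rollout policy $\mu$ to assess an updated policy $\pi$. Exact correction multiplies all $T$ token ratios $\rho_t$ and can require exponentially many rollouts. Yoon et al. [3] proposed the intermediate surrogate

$$
\mathcal L^{(N)}=\sum_{t=1}^T\mathbb E_\mu\big[R\,(\rho_t-1)\,\Gamma^{(N)}_{t+1}\big],
\qquad
\Gamma^{(N)}_{t+1}=\prod_{j=t+1}^{\min\{t+N-1,T\}}\rho_j .
$$

They report gains with $N=4$ or $8$ and length limits of thousands of tokens. Their bias bound is $O((T-N)^2\delta^2)$, where $\delta$ is the token-level total variation. For $T=8000$, moving from $N=1$ to $N=4$ improves that bound by less than $0.1\%$. Two questions therefore remain. When can a short trace recover the exact objective? And is a short trace ever the best possible use of a batch?

Our starting point is that a correct response must avoid a fatal error at every position. Its probability is a product, so even independent improvements compound. A sum of local terms misses this compounding, however quickly the model forgets. We instead study

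$$
\mathcal J^{(N)}:=\mathcal J(\mu)\prod_{t=1}^T\left(1+\frac{\mathbb E_\mu\big[R(\rho_t-1)\Gamma^{(N)}_{t+1}\big]}{\mathbb E_\mu\big[R\,\Gamma^{(N)}_{t+1}\big]}\right),
\tag{1}
$$

where $\mathcal J$ denotes expected reward. This quantity uses only token ratios and the final verdict. It needs no critic and no labels locating errors.

Our contributions are the following.

- **Bias governed by memory.** The logarithmic bias of (1) is at most $2B(N)$ (Theorem 1). With a mixing hidden state and bounded total risk of failure, $B(N)$ decays exponentially, uniformly in $T$ (Proposition 1).
- **Minimax optimality.** Under a token-level $\chi^2$ constraint, bounded $B(0)$ and a success rate bounded below, the bias–variance trade-off in $N$ equals the minimax error over *all* estimators, up to constants. This holds for every length, batch size and decay profile (Theorems 2 and 3).
- **An account of the additive surrogate.** If $B(N)$ is small, $B(0)$ is bounded and every short window has a small effect, then $\mathcal L^{(N)}\approx\mathcal J(\mu)\log(\mathcal J(\pi)/\mathcal J(\mu))$. Under a prefix-level memory condition, rest points of the unclipped tabular stop-gradient update are nearly optimal within their trust region (Theorems 4 and 5).
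- **A separation from averaging.** For every $K$, averages of per-rollout scores need $\Omega(T^K)$ rollouts to reach some fixed accuracy, on tasks where the product needs $O(T)$ (Theorem 6).

## 2 Preliminaries

Fix a prompt and a finite vocabulary. Write $y=(y_1,\dots,y_T)$, $s_t=y_{<t}$ and $\rho_t=\pi(y_t|s_t)/\mu(y_t|s_t)$, where $\pi(\cdot|s)\ll\mu(\cdot|s)$. The reward $R$ is binary, and $\mathcal J(\pi)=\mathbb E_\pi R$. Finite-sample statements assume the trust region

$$
\mathbb E_\mu[(\rho_t-1)^2\mid s_t]\le\chi\quad\text{at every state}.
\tag{2}
$$

The condition $|\rho_t-1|\le\epsilon$ of [3] implies (2) with $\chi=\epsilon^2$.

**Hidden checks.** We represent the verifier by functions $g_j(y_{\le j})\in[0,1]$. Given $y$, check $j$ passes independently with probability $g_j(y_{\le j})$, and $R=1$ if all checks pass. Every deterministic binary verifier has this form: let $g_j$ indicate that the prefix still has a correct completion. Individual checks are never observed.

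**Hybrid policies.** For a possibly empty interval $I\subseteq[1,T]$, let $\pi_I$ follow $\pi$ at positions in $I$ and $\mu$ elsewhere. Put

$$
Z(I):=\mathcal J(\pi_I)=\mathbb E_\mu\Big[R\prod_{t\in I}\rho_t\Big].
$$

We assume $Z(I)>0$ throughout. This is automatic if the ratios are positive and $\mathcal J(\mu)>0$. The *hazard* at position $j$ is

$$
h_j(I):=-\log\mathbb P_{\pi_I}(\text{check $j$ passes}\mid\text{all earlier checks pass}).
$$

It depends only on $I\cap[1,j]$, and $-\log Z(I)=\sum_jh_j(I)$.

**Carry-over.** For $t\le j$, define

$$
c(t,j):=\max_{I\text{ with endpoint }t}\big|h_j(I)-h_j(I\setminus\{t\})\big|,
\qquad
B(n):=\sum_{j-t\ge n}c(t,j).
$$

Thus $c(t,j)$ is the effect of updating token $t$ on the hazard at $j$. The profile $B$ is nonincreasing, and $B(T)=0$.

**Prefix memory.** We also use a worst-case version. Call a prefix $s=y_{\le t}$ *viable* if $\mu(s)>0$ and $\prod_{i\le t}g_i>0$. For $j>t$, let $h_j(s;b)$ be the hazard at $j$ when we continue from $s$ with $\pi$ through position $b\ge t$, and with $\mu$ afterwards. Set

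$$
m(t,j):=\max_b\max_{s,s'\text{ viable}}|h_j(s;b)-h_j(s';b)|,
\qquad
M(n):=\sum_{j-t\ge n}m(t,j)\quad(n\ge1).
$$

We put $M\equiv\infty$ if any of these hazards is infinite.

## 3 Multiplicative $N$-Step Forward-Trace Correction

### 3.1 Theoretical Analysis

Set $\mathcal J^{(0)}=\mathcal J(\mu)$. All proofs are in Appendix B.

**Theorem 1 (Multiplicative performance difference).** *For $0\le N\le T$,*

$$
\big|\log\mathcal J^{(N)}-\log\mathcal J(\pi)\big|\le2B(N).
$$

The theorem requires no trust region. It is useful when $B$ decays, and the next result gives two sufficient conditions.

Suppose a summary $X_t$ of the prefix, updated from $(X_t,y_t)$, determines both next-token distributions. Suppose also that $(X_t,y_t)$ determines $g_t$. The summary may be unknown, its range may be arbitrarily large, and all rules may depend on $t$. Finite-context policies with local checks are an example. The *Dobrushin coefficient* of a kernel is the largest total variation distance between two of its rows.

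**Proposition 1 (Forgetting implies decay).** *Let the conditions below hold on viable states, for every choice of $\mu$ or $\pi$ at each position.*

*(a) Suppose check $t$ fails with probability at most $\lambda_t\le1/2$ from every state, with $\sum_t\lambda_t\le L$. Let $P_t$ be the transition kernel of the summary given that check $t$ passes. Suppose products of $k$ consecutive kernels have Dobrushin coefficient at most $\gamma\in(0,1)$. Then*

$$
B(n),\,M(n)\le Ce^{-n/\tau},\qquad\tau=k/\log(1/\gamma),
$$

*where $C$ depends only on $L,k,\gamma$.*

*(b) Suppose each check passes with probability at least $\nu\in(0,1)$ from every state. Let $H_t(x,u)$ be the probability of moving from $X_t=x$ to $X_{t+k}=u$ while passing all $k$ checks. If $H_t(x,u)\ge\nu H_t(x',u)$ for all $t,x,x',u$, then $B(n),M(n)\le CTe^{-n/\tau}$, where $C,\tau$ depend only on $\nu,k$.*

**Choosing the trace horizon.** In case (a), $N=\tau\log(1/\eta)+O(1)$ gives bias $\eta$ at every response length. This holds even when $\pi$ and $\mu$ are nearly singular as distributions over responses. Case (b) permits states with a high risk of failure, and $N=O(\log(T/\eta))$ suffices there.

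### 3.2 Toy Example: Repeated Two-Token Steps

Let $T=2n$ with $n\ge6$, and let $\mu$ be uniform on $\{0,1\}^T$. Each of the $n$ token pairs fails with probability $f/n$, where

$$
f(00)=f(01)=1,\qquad f(10)=3,\qquad f(11)=0.
$$

Consider the policies that always write $01$ and always write $11$. Both have $B(2)=0$, so $\mathcal J^{(2)}$ is exact. Direct calculation gives these limits as $T\to\infty$.

| Policy | $\log\frac{\mathcal J(\pi)}{\mathcal J(\mu)}$ | $\frac{\mathcal J(\pi)-\mathcal J(\mu)}{\mathcal J(\mu)}$ | $\frac{\mathcal L^{(1)}}{\mathcal J(\mu)}$ | $\frac{\mathcal L^{(N)}}{\mathcal J(\mu)}$, fixed $N\ge2$ |
|---|---|---|---|---|
| $01$ | $1/4$ | $e^{1/4}-1$ | $1$ | $1/4$ |
| $11$ | $5/4$ | $e^{5/4}-1$ | $1/2$ | $5/4$ |

The local surrogate ranks the policies incorrectly. Every fixed $N\ge2$ ranks them correctly, but remains biased for the reward difference.

### 3.3 Practical Implementation

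For estimation, we index each window by its last token. Put

$$
a_j=\max\{1,j-N+1\},\qquad W_j=\prod_{i=a_j}^{j-1}\rho_i,\qquad
A_j=\mathbb E_\mu[RW_j],\qquad\Delta_j=\mathbb E_\mu[RW_j(\rho_j-1)].
$$

Regrouping (1) gives $\mathcal J^{(N)}=\mathcal J(\mu)\prod_j(1+\Delta_j/A_j)$; see Appendix B.1.

Split $G\ge2$ independent rollouts into two sets of size $\lfloor G/2\rfloor$. Compute the sample means $\bar R$ and $\widehat\Delta_j$ on the first set, and $\widehat A_j$ on the second. For a floor $z>0$, return

$$
\widehat{\mathcal J}^{(N)}:=\operatorname{clip}_{[0,1]}\left(\bar R\prod_{j=1}^T\Big(1+\frac{\widehat\Delta_j}{\max\{\widehat A_j,z\}}\Big)\right).
$$

For $N=0$, return $\bar R$. Define

$$
V_N:=\chi\sum_{j=1}^T(1+\chi)^{\min\{j,N\}-1}\le T\chi(1+\chi)^{N-1},\qquad V_0:=0.
$$

**Theorem 2 (Finite-sample error).** *Assume (2), and let $0<z\le Z(I)$ for all intervals with $|I|\le N$. Then*

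$$
\mathbb E\big|\widehat{\mathcal J}^{(N)}-\mathcal J(\pi)\big|
\le\underbrace{2B(N)}_{\text{bias}}+\underbrace{\frac{7(2+B(0))}{z^2}\sqrt{\frac{1+V_N}{G}}}_{\text{sampling error}}.
$$

Any $z\le\mathcal J(\mu)e^{-B(0)}$ is a valid floor. If $|\rho_t-1|\le\epsilon<1$, so is any $z\le(1-\epsilon)^N\mathcal J(\mu)$. Under this ratio bound, Proposition 1(b) with fixed $\nu,k,\epsilon$ gives sample complexity polynomial in $T$, $1/\eta$ and $1/\mathcal J(\mu)$.

To select from a finite class $\Pi$, take the median over $O(\log(|\Pi|/\alpha))$ independent batches. With probability $1-\alpha$, every policy is then evaluated within four times its bound.

## 4 Main Result: Minimax Optimality of the Trace Horizon

Fix $p\in(0,1/3]$ and $\Lambda\ge1$. Let $\beta$ be any profile with

$$
\Lambda\ge\beta(0)\ge\beta(1)\ge\dots\ge\beta(T)=0.
$$

Let $\mathcal C$ contain all instances satisfying (2), $\mathcal J(\mu)\ge p$, and $B(n)\le\beta(n)$ for every $n$. An estimator may know $\mu$, $\pi$ and $\beta$ completely. It learns about the verifier only from $G$ independent pairs $(y,R)$ generated under $\mu$.

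**Theorem 3 (Minimax error).** *There are constants $c,C>0$, depending only on $p$ and $\Lambda$, such that for all $T\ge1$, $G\ge2$, $\chi>0$ and $\beta$,*

$$
c\,\mathcal E\le\inf_{\widehat{\mathcal J}}\sup_{\mathcal C}\mathbb E\big|\widehat{\mathcal J}-\mathcal J(\pi)\big|\le C\,\mathcal E,
\qquad
\mathcal E:=\min_{0\le N\le T}\left\{\beta(N)+\sqrt{\frac{1+V_N}{G}}\right\}.
$$

*The upper bound is attained by $\widehat{\mathcal J}^{(N)}$ with a minimizing $N$ and $z=pe^{-\Lambda}$.*

**The trade-off is intrinsic.** The lower bound covers clipping, self-normalization, and any critic or model fitted to the batch. None improves on the best multiplicative trace by more than a constant factor over $\mathcal C$.

**Corollary 1 (Exponential decay).** *Fix $\chi,\tau>0$, and let $\beta(n)=e^{-n/\tau}$ for $n<T$. For sufficiently small $\eta$ and $T\ge2\lceil\tau\log(1/\eta)\rceil$, the number of rollouts necessary and sufficient for error $\eta$ over $\mathcal C$ is*

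$$
\Theta\big(T\,\eta^{-2-\tau\log(1+\chi)}\big).
$$

*It is attained at $N=\lceil\tau\log(4/\eta)\rceil$.*

The profile need not be known to aim for a given accuracy. Choose the largest $N$ whose sampling error meets the target. Since $B$ is nonincreasing, this choice has the smallest bias bound among those that meet it.

## 5 Analysis of the Additive Forward Trace

We now return to the surrogate of [3].

**Observation 1: The additive surrogate tracks the log reward.** Let

$$
\omega_N:=\max_{|I|\le N}|Z(I)/\mathcal J(\mu)-1|
$$

be the largest relative effect of updating a single short window.

**Theorem 4 (Policy improvement).** *For $1\le N\le T$, put $E_N=2B(N)+\omega_NB(0)$. Then*

$$
\left|\frac{\mathcal L^{(N)}}{\mathcal J(\mu)}-\log\frac{\mathcal J(\pi)}{\mathcal J(\mu)}\right|\le E_N .
$$

*Under (2), for any fixed $\pi$, the empirical surrogate satisfies, with probability at least $1-\alpha$,*

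$$
\mathcal J(\pi)-\mathcal J(\mu)\ge\widehat{\mathcal L}^{(N)}-E_N-\sqrt{\frac{V_N}{\alpha G}} .
$$

*In Proposition 1(a) with $\lambda_t\le L/T$, we have $E_N=O(e^{-N/\tau}+N/T)$.*

In the last setting, the penalty $O((T-N)^2\delta^2)$ is replaced by one that does not grow with $T$. The remaining gap between surrogate and improvement comes from the increasing map $u\mapsto\log u\le u-1$. That map preserves rankings on a fixed prompt and understates gains.

**Observation 2: Rest points are nearly optimal.** Constrain each $\pi(\cdot|s)$ to a compact convex set $\mathcal P(s)$ of distributions absolutely continuous with respect to $\mu(\cdot|s)$. With a stopped gradient and no clipping, the tabular population update follows

$$
Q^{(N)}(s_t,y_t):=\mathbb E_\mu[R\,\Gamma^{(N)}_{t+1}\mid y_{\le t}].
$$

Call $\pi$ a *rest point* if $\pi(\cdot|s)$ maximizes the mean of $Q^{(N)}(s,\cdot)$ over $\mathcal P(s)$ at every $\mu$-reachable state. Rest points exist by backward induction.

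**Theorem 5 (Rest points).** *Let $\pi$ be a rest point, and let $M$ be the prefix memory of $(\mu,\pi)$. Then every feasible policy $\pi'$ satisfies*

$$
\mathcal J(\pi)\ge e^{-2M(N)}\mathcal J(\pi').
$$

The competitor $\pi'$ may have arbitrary memory. In the unconstrained toy example, rest points for $N=1$ have reward $(1-1/n)^n\to1/e$, while those for $N=2$ have reward $1$.

## 6 Why Averaging Is Not Enough

Call an estimator *averaged* if it equals $G^{-1}\sum_i\varphi(y^{(i)},R^{(i)})$. The function $\varphi$ may depend on $\mu,\pi$ and $G$. This includes every additive $N$-step surrogate, full importance sampling and Taylor surrogates [4], with any per-rollout clipping, masking or fixed baseline.

**Theorem 6 (Separation).** *Let $0<\chi\le1$, and let $K\ge1$ be an integer with $T\chi\ge(16K)^2$. If $G\le(T\chi)^K$, every averaged estimator of $\mathcal J(\pi)$ has mean absolute error at least*

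$$
\frac{(16K)^{-K}}{60K}
$$

*on some instance satisfying (2), $\mathcal J(\mu)=1/3$, $B(0)\le1/4$ and $B(1)=0$.*

For fixed $\chi$, no averaged estimator therefore has sample complexity polynomial in $T$ and $1/\eta$. Theorem 2 needs only $O(T\chi/\eta^2)$ rollouts on the same instances.

The proof also shows the cost of persistent memory. For $K=3$, it constructs two mixtures of two such instances each. A single hidden bit that lasts for the whole response can thus force *every* estimator to use more than $(T\chi)^3$ rollouts at a fixed small accuracy.

## 7 Conclusion

When carry-over decays, the trace horizon should be set by how long a token affects the risk of failure. Multiplying the normalized $N$-step terms then recovers the exact objective at the minimax rate over $\mathcal C$.

These results have limits. We have not measured $B$ or $M$ in trained models, and an early choice of strategy can prevent them from decaying. The product estimator operates per prompt and needs a batch of order at least $T\chi$. The lower bounds use randomized checks and tokens with $\rho_t=0$. They establish optimality under (2), and leave it open under the stronger two-sided ratio bound.

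## Appendix A: Related Works

**Surrogate objectives.** The forward trace and its stop-gradient update are due to Yoon et al. [3]. Li et al. [5] and Qi et al. [6] sharpen the length dependence of bounds for the local surrogate. Their bounds assume no forgetting, and they grow with $T$ at a fixed token divergence. Other corrections use Taylor expansions [4], tempered products [7] or prefix ratios [8].

**Off-policy evaluation.** Retaining only recent ratios appears in Guo et al. [9]. The closest statistical result is by Hu and Wager [10], who prove minimax rates for partial-history weighting in exponentially mixing POMDPs. The accuracy exponent in Corollary 1 has the form of theirs. Our lower bound also uses their idea of hiding information behind a run of target-policy actions. Their learner observes a reward at every step, whereas ours observes one conjunction of $T$ hidden checks. Theorem 6 shows that averaging no longer suffices in our setting. Carry-over is an analogue of approximate neighborhood interference [11].

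**Products and stability.** Ratios of overlapping windows are classical in cluster and cavity approximations [12, 13]. Products of sample means are studied in [14] under independence. Proposition 1 uses standard Feynman–Kac stability arguments [15], and Theorem 5 is related to rolling-horizon bounds [16]. Theorem 6 combines the convex-hull principle for linear estimators [17] with moment matching [18].

## Appendix B: Detailed Proofs

### B.1 Basic Facts and Proof of Theorem 1

For $N\ge1$, put $b_t=\min\{t+N-1,T\}$. For any function $F$ on intervals,

$$
\sum_t\big(F([t,b_t])-F([t+1,b_t])\big)=\sum_j\big(F([a_j,j])-F([a_j,j-1])\big).
\tag{3}
$$

Indeed, both sides equal

$$
\sum_{t=1}^{T-N+1}F([t,t+N-1])-\sum_{t=2}^{T-N+1}F([t,t+N-2])-F(\emptyset).
$$

Taking $F=\log Z$ gives the product formula in Section 3.3.

Put $c_t=\sum_{j\ge t}c(t,j)$, so that $\sum_tc_t=B(0)$. If $t$ is an endpoint of $I$, summing hazards and using $Z\le1$ gives

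$$
|Z(I)-Z(I\setminus\{t\})|\le|\log Z(I)-\log Z(I\setminus\{t\})|\le c_t.
\tag{4}
$$

Removing endpoints one at a time yields

$$
|\log Z(I)-\log\mathcal J(\mu)|\le\sum_{t\in I}c_t\le B(0).
\tag{5}
$$

This proves Theorem 1 for $N=0$.

For $N\ge1$, the $t$-th factor of (1) is $Z([t,b_t])/Z([t+1,b_t])$. At $N=T$ these factors telescope. Hence

$$
\log\frac{\mathcal J^{(N)}}{\mathcal J(\mu)}=-\sum_{t\le j}\big(h_j([t,b_t])-h_j([t+1,b_t])\big),
$$

$$
\log\frac{\mathcal J(\pi)}{\mathcal J(\mu)}=-\sum_{t\le j}\big(h_j([t,T])-h_j([t+1,T])\big).
$$

The terms with $j-t<N$ agree, because $h_j(I)$ depends only on $I\cap[1,j]$. Every other term has magnitude at most $c(t,j)$. The difference is therefore at most $2B(N)$. ∎

### B.2 Proof of Proposition 1

First, $c(t,j)\le m(t,j)$ for $t<j$. The two hybrids in the definition of $c(t,j)$ use the same continuation after $t$, say with parameter $b$. For each of them, $e^{-h_j}$ is a weighted average of $e^{-h_j(s;b)}$ over viable prefixes. It thus suffices to bound $m(t,j)$ and $c(j,j)$.

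Fix $t<j$ and a continuation. For $t<i\le j$, let $U_i(x)$ be the probability of passing checks $i,\dots,j-1$ from $X_i=x$. Conditioned on passing checks $t+1,\dots,j-1$, the summary is still a Markov chain. Write $\operatorname{osc}$ for maximum minus minimum.

**Part (a).** Let $w_i(x)\in[1-\lambda_i,1]$ be the probability of passing check $i$. Then $U_i\ge e^{-2L}$, and

$$
U_i=w_iP_iU_{i+1}=P_iU_{i+1}-\varepsilon_i,\qquad0\le\varepsilon_i\le\lambda_i.
$$

Iterating gives $U_i=1-\sum_{l=i}^{j-1}P_i\cdots P_{l-1}\varepsilon_l$. Therefore

$$
\operatorname{osc}U_i\le\sum_{l\ge i}\lambda_l\gamma^{\lfloor(l-i)/k\rfloor},
\qquad
\sum_i\operatorname{osc}\log U_i\le\frac{e^{2L}Lk}{1-\gamma}.
$$

Over a block from $i$ to $i+k\le j$, conditioning reweights the path law of the kernels $P_l$ by

$$
U_{i+k}(X_{i+k})\prod_{l=i}^{i+k-1}w_l(X_l).
$$

The logarithm of this weight has oscillation at most

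$$
o_i:=2\sum_{l=i}^{i+k-1}\lambda_l+\operatorname{osc}\log U_{i+k}.
$$

The conditioned block kernel thus dominates $e^{-o_i}P_i\cdots P_{i+k-1}$. Its Dobrushin coefficient is at most

$$
1-e^{-o_i}(1-\gamma)\le\gamma+o_i\le\gamma e^{o_i/\gamma}.
$$

Over disjoint blocks, $\sum o_i$ is bounded in terms of $L,k,\gamma$. The conditional laws of $X_j$ from any two starting states are therefore within $C\gamma^{(j-t)/k}$ in total variation.

The failure probability at $j$ lies in $[0,\lambda_j]$, and $-\log(1-u)$ is $2$-Lipschitz there. After enlarging $C$,

$$
m(t,j)\le C\lambda_je^{-(j-t)/\tau},\qquad c(j,j)\le2\lambda_j.
\tag{6}
$$

Summing proves (a).

**Part (b).** The conditioned block kernel is $H_i(x,u)U_{i+k}(u)$, normalized over $u$. Each row dominates $\nu^2$ times every other row, so its Dobrushin coefficient is at most $1-\nu^2$. Since $\log$ is $\nu^{-1}$-Lipschitz on $[\nu,1]$,

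$$
m(t,j)\le\nu^{-1}(1-\nu^2)^{\lfloor(j-t-1)/k\rfloor},\qquad c(j,j)\le\log(1/\nu).
$$

Summing proves (b). ∎

### B.3 Proof of Theorem 2

Let $n=\lfloor G/2\rfloor\ge G/3$. For $N=0$, the error is at most $B(0)+n^{-1/2}$ by (5). Assume $N\ge1$.

**Step 1: Second moments.** Put $v_j=(1+\chi)^{\min\{j,N\}-1}$. Iterating (2) gives $\mathbb E_\mu W_j^2\le v_j$. Also $v_j\le1+V_N$, because $V_N\ge(1+\chi)^N-1$.

The variables $W_j(\rho_j-1)$ are martingale differences under $\mu$. Since $R\le1$, deterministic coefficients $\kappa_j$ satisfy

$$
\mathbb E_\mu\Big(R\sum_j\kappa_jW_j(\rho_j-1)\Big)^2\le\chi\sum_j\kappa_j^2v_j\le V_N\max_j\kappa_j^2.
\tag{7}
$$

**Step 2: Relative errors of the factors.** Put $\widetilde A_j=\max\{\widehat A_j,z\}$ and $A_j^+=A_j+\Delta_j$. Both $A_j$ and $A_j^+$ lie in $[z,1]$.

Before clipping, the estimator equals $\mathcal J^{(N)}\prod_{j=0}^T(1+e_j)$. Here $e_0=\bar R/\mathcal J(\mu)-1$, and for $j\ge1$,

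$$
e_j=\kappa_j(\widehat\Delta_j-\Delta_j)+r_j,\qquad
\kappa_j=\frac{A_j}{A_j^+\widetilde A_j}\le z^{-2},\qquad
r_j=\frac{\Delta_j(A_j-\widetilde A_j)}{A_j^+\widetilde A_j}.
$$

The $\kappa_j$ depend only on the second set of rollouts. Condition on that set and apply (7), first to the sum and then term by term. This gives

$$
\mathbb E\Big|\sum_j\kappa_j(\widehat\Delta_j-\Delta_j)\Big|\le z^{-2}\sqrt{\frac{V_N}{n}},
\qquad
\mathbb E\Big(\sum_j\kappa_j^2(\widehat\Delta_j-\Delta_j)^2\Big)^{1/2}\le z^{-2}\sqrt{\frac{V_N}{n}}.
$$

By (4), $\sum_j|\Delta_j|\le B(0)$. Since $|\widetilde A_j-A_j|\le|\widehat A_j-A_j|$, we obtain

$$
\mathbb E\sum_j|r_j|\le z^{-2}B(0)\sqrt{(1+V_N)/n}.
$$

Finally, $\mathbb E|e_0|\le z^{-1}n^{-1/2}$. Thus $S:=|\sum_{j\ge0}e_j|+(\sum_{j\ge0}e_j^2)^{1/2}$ satisfies

$$
\mathbb ES\le2z^{-2}(2+B(0))\sqrt{(1+V_N)/n}.
$$

**Step 3: Passing to the product.** If $S\le1/2$, then all $|e_j|\le1/2$. The inequality $|\log(1+e_j)-e_j|\le e_j^2$ then gives $|\sum_j\log(1+e_j)|\le S$.

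The map $u\mapsto\min\{e^u,1\}$ is $1$-Lipschitz. Hence

$$
\big|\widehat{\mathcal J}^{(N)}-\min\{\mathcal J^{(N)},1\}\big|\le2S.
$$

This also holds when $S>1/2$, because the left side is at most $1$.

The same Lipschitz property and Theorem 1 give $|\min\{\mathcal J^{(N)},1\}-\mathcal J(\pi)|\le2B(N)$. Take expectations and use $4\sqrt3<7$. ∎

### B.4 Proof of Theorem 3 and Corollary 1

The upper bound follows from Theorem 2 and (5).

For lower bounds we use Le Cam's two-point inequality in the following form. Suppose two laws of one rollout have $\chi^2$-divergence at most $1/(2G)$, and their targets differ by $d$. Pinsker's inequality bounds the total variation between the batches by $1/2$. Every estimator then has mean absolute error at least $d/4$ under one of the laws.

Write $\sigma_N=\sqrt{(1+V_N)/G}$, and let $\mathcal R$ be the minimax error.

**Step 1: The parametric term.** Take rewards independent of $y$, with means $1/2$ and $1/2+1/(4\sqrt G)$. These instances have $B\equiv0$ and divergence $1/(4G)$. Thus $\mathcal R\ge\sigma_0/16$.

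**Step 2: Two verifiers.** Fix $1\le N\le T$ with $V:=V_N\ge1$. Use independent binary tokens with

$$
\mu(1)=\frac1{1+\chi},\qquad\pi(1)=1.
\tag{8}
$$

Then (2) holds with equality, $W_j\in\{0,v_j\}$, and $\mathbb E_\mu W_j^2=v_j$. Define

$$
\delta=\tfrac14\min\{1,\beta(N-1),\sqrt{V/G}\},\qquad
u_j=\frac{\delta\chi v_j}{V},\qquad
\xi_j=1+\frac\delta VW_j(\rho_j-1).
$$

We have $\sum_ju_j=\delta$. Since $v_j\le2V$, also $1/2\le\xi_j\le1+u_j$.

The first verifier has $g_j=1/(1+u_j)$, and the second has $g_j=\xi_j/(1+u_j)$. In both, multiply $g_1$ by $1/2$. Put

$$
q=\tfrac12\prod_j(1+u_j)^{-1}\in\Big[\tfrac13,\tfrac1{2(1+\delta)}\Big],
\qquad Y_j=\prod_{i\le j}\xi_i\le e^\delta.
$$

Given $y$, the two success probabilities are $q$ and $qY_T$. Under $\mu$, the sequence $Y_j$ is a mean-one martingale, so both instances have $\mathcal J(\mu)=q\ge p$.

Under $\pi$, we have $\xi_j=1+u_j$. The two targets are therefore $q$ and $1/2$, which differ by at least $2\delta/5$.

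**Step 3: Membership in $\mathcal C$.** The first verifier has $B\equiv0$. For the second, the conditional mean of $\xi_j$ under $\pi_I$ is $1$ if $j\notin I$, and $1+u_j\mathbf 1\{W_j>0\}$ if $j\in I$. Up to a constant independent of $I$,

$$
h_j(I)=-\mathbf 1\{j\in I\}\log\big(1+u_jf_j(\min I)\big),
$$

where

$$
f_j(t)=\mathbb P_{\pi_{[t,j]}}(W_j>0\mid\text{checks before $j$ pass}).
$$

For $t\le a_j$, we have $f_j(t)=1$. For $a_j\le t<j$, the law $\pi_{[t,j]}$ is $\pi_{[t+1,j]}$ conditioned on $y_t=1$. The event $\{W_j>0\}$ is contained in $\{y_t=1\}$, so $f_j(t)\ge f_j(t+1)$.

An endpoint $t<j$ affects $h_j(I)$ only if $j\in I$, in which case it is the left endpoint. Consequently,

$$
c(j,j)\le u_j,\qquad c(t,j)\le u_j\big(f_j(t)-f_j(t+1)\big)\quad(t<j).
$$

The last bound vanishes when $j-t\ge N$, and its sum over $t$ is at most $u_j$. Hence $B(N)=0$ and $B(0)\le2\delta\le\beta(N-1)$. Both instances lie in $\mathcal C$.

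**Step 4: Indistinguishability.** Orthogonality of martingale increments gives

$$
\operatorname{Var}_\mu Y_T\le e^{2\delta}\frac{\delta^2}{V^2}\sum_j\chi v_j\le\frac{2\delta^2}{V}.
$$

The divergence of the second rollout law from the first is

$$
\frac q{1-q}\operatorname{Var}_\mu Y_T\le\frac1{8G}.
$$

Therefore $\mathcal R\ge\delta/10$.

If instead $V_N<1$, then $\sigma_N\le\sqrt2\,\sigma_0$ and Step 1 applies. In both cases,

$$
\mathcal R\ge c'\min\{\beta(N-1),\sigma_N\}\qquad(1\le N\le T),
\tag{9}
$$

where $c'>0$ depends only on $\Lambda$.

**Step 5: Matching the trade-off.** Let $N_*$ be the smallest $N$ with $\beta(N)\le\sigma_N$. It exists because $\beta(T)=0$.

If $N_*=0$, then $\mathcal E\le2\sigma_0$ and Step 1 finishes the proof. Otherwise, evaluating the trade-off at $N_*-1$ and $N_*$ gives

$$
\mathcal E\le2\min\{\beta(N_*-1),\sigma_{N_*}\}.
$$

Now apply (9). ∎

**Proof of Corollary 1.** For sufficiency, use the stated $N$ in Theorem 2, together with $V_N\le T\chi(1+\chi)^{N-1}$.

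For necessity, suppose $\mathcal R\le\eta$. By Theorem 3, some $N$ has $\beta(N),\sigma_N\le C'\eta$, where $C'\ge1$ is a constant. This forces $N\ge N_1:=\lceil\tau\log(1/(C'\eta))\rceil$, and $1\le N_1\le T/2$. Hence

$$
V_N\ge\tfrac12T\chi(1+\chi)^{N_1-1}.
$$

Substituting into $G\ge V_N/(C'\eta)^2$ proves the claim. ∎

### B.5 Proof of Theorem 4

Let $\ell_t=\log Z([t,b_t])-\log Z([t+1,b_t])$. By the mean value theorem,

$$
\mathcal L^{(N)}=\sum_t\big(Z([t,b_t])-Z([t+1,b_t])\big)=\sum_t\bar Z_t\ell_t,
$$

where $\bar Z_t$ lies between the two values of $Z$. Thus $|\bar Z_t/\mathcal J(\mu)-1|\le\omega_N$.

We have $\sum_t|\ell_t|\le B(0)$ by (4), and $\sum_t\ell_t=\log(\mathcal J^{(N)}/\mathcal J(\mu))$. Theorem 1 now gives the first claim.

Apply (3) pathwise with $F(I)=\prod_{t\in I}\rho_t$. It gives

$$
\sum_t(\rho_t-1)\Gamma^{(N)}_{t+1}=\sum_jW_j(\rho_j-1).
$$

By (7), $\operatorname{Var}\widehat{\mathcal L}^{(N)}\le V_N/G$. Chebyshev's inequality, $\log u\le u-1$ and $\mathcal J(\mu)\le1$ give the second claim.

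If $\lambda_t\le L/T$, then (6) gives $c_t=O(1/T)$. Equation (5) yields $\omega_N=O(N/T)$, which proves the last claim. ∎

### B.6 Proof of Theorem 5

Assume $M(N)<\infty$. Write $Q^\pi=Q^{(T)}$ and $U^\pi(s)=\mathbb E_\pi[R\mid s]$. At a viable prefix $y_{\le t}$,

$$
\log\frac{Q^\pi(s_t,y_t)}{Q^{(N)}(s_t,y_t)}
=-\sum_{j\ge t+N}\big(h_j(y_{\le t};T)-h_j(y_{\le t};b_t)\big).
$$

Its oscillation over viable prefixes is at most $d_t:=2\sum_{j\ge t+N}m(t,j)$. At all other reachable prefixes, both values are zero. So there is a constant $\kappa_t>0$ with

$$
\kappa_tQ^{(N)}\le Q^\pi\le\kappa_te^{d_t}Q^{(N)}\quad\text{at position }t.
$$

The rest-point condition gives

$$
\mathbb E_{y_t\sim\pi'}Q^\pi(s_t,y_t)
\le\kappa_te^{d_t}\,\mathbb E_{y_t\sim\pi}Q^{(N)}(s_t,y_t)
\le e^{d_t}U^\pi(s_t).
$$

Since $Q^\pi(s_t,y_t)=U^\pi(s_{t+1})$, we have $\mathbb E_{\pi'}U^\pi(s_{t+1})\le e^{d_t}\mathbb E_{\pi'}U^\pi(s_t)$. Iterate over $t$ and use $\sum_td_t=2M(N)$. ∎

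### B.7 Proof of Theorem 6

**Step 1: The instances.** Use the policies (8), and put $D=T\chi$. For $\theta\in[0,1/4]$, define

$$
Y^\theta(y)=\prod_j\Big(1+\frac\theta D(\rho_j-1)\Big).
$$

Let $g_j$ be the $j$-th factor divided by $1+\theta/T$, and multiply $g_1$ by $(1+\theta/T)^T/3$. Then $\mathbb P(R=1\mid y)=Y^\theta(y)/3\le1/2$, and

$$
\mathcal J(\mu)=\tfrac13,\qquad J_\theta:=\mathcal J(\pi)=\tfrac13(1+\theta/T)^T\in[\tfrac13,\,0.43].
$$

Updating token $j$ changes only the hazard at $j$, by $\log(1+\theta/T)$. So $B(1)=0$ and $B(0)\le1/4$.

**Step 2: Two close mixtures.** Let $h=1/(4K)$. Give $\theta_i=ih$ the weight $2^{1-K}\binom Ki$, for $0\le i\le K$. The even indices and the odd indices each form a probability distribution. Let $P_{\rm e}$ and $P_{\rm o}$ be the corresponding mixtures of one-rollout laws.

For a polynomial $f$, the two weighted averages differ by

$$
\pm2^{1-K}\int_{[0,h]^K}f^{(K)}(x_1+\dots+x_K)\,dx.
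\tag{10}
$$

Since $T\ge D\ge2K$, the $K$-th derivative of $(1+\theta/T)^T$ is at least $2^{-K}$. The mixture targets therefore differ by at least $\frac23(16K)^{-K}$.

Next, expand $Y^\theta=\sum_k(\theta/D)^kS_k$, where $S_k$ is the $k$-th elementary symmetric polynomial of the variables $\rho_j-1$. Under $\mu$ these polynomials are orthogonal, and $\|S_k\|_2^2=\binom Tk\chi^k\le D^k/k!$. Using $\binom{l+K}{K}\le2^{l+K}$,

$$
\|\partial_\theta^KY^\theta\|_2^2
\le D^{-K}\sum_{l\ge0}\frac{(l+K)!}{(l!)^2}\Big(\frac{\theta^2}D\Big)^l
\le K!\Big(\frac2D\Big)^Ke^{2\theta^2/D}
\le2\Big(\frac{2K}D\Big)^K.
$$

Let $r_{\rm e}(y)$ and $r_{\rm o}(y)$ be the success probabilities under the mixtures. By (10),

$$
\|r_{\rm e}-r_{\rm o}\|_2^2\le(32KD)^{-K}.
$$

The component $\theta=0$ gives $r_{\rm e}\ge2^{1-K}/3$, and $r_{\rm e}\le1/2$. For $G\le D^K$, it follows that

$$
\chi^2(P_{\rm o}\|P_{\rm e})=\mathbb E_\mu\frac{(r_{\rm e}-r_{\rm o})^2}{r_{\rm e}(1-r_{\rm e})}\le3(16KD)^{-K}\le\frac1{2G}.
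$$

By the two-point inequality, every estimator has error at least $\frac16(16K)^{-K}$ under one of the mixtures.

**Step 3: Transferring the bound to averages.** Suppose an averaged estimator has error at most $\eta$ on every instance $\theta_i$. For fixed $\varphi$, Jensen's inequality shows that the error does not increase with the batch size. We may therefore take $G=\lfloor D^K\rfloor\ge D^K/2$.

Let $\bar\varphi_i$ be the mean of $\varphi$ on instance $i$. Then $|\bar\varphi_i-J_{\theta_i}|\le\eta$. A sum of $G$ independent copies of $\varphi-\bar\varphi_i$ thus has mean absolute value at most $2G\eta$. By conditional Jensen, so does any shorter sum.

Now draw the batch from either mixture, and condition on its component labels. The at most $K+1$ centered sums contribute error at most $2(K+1)\eta$. Their biases contribute at most $\eta$.

Finally, the average of $J_{\theta_i}$ over the sampled labels is unbiased for the mixture target. Its standard deviation is at most $0.05/\sqrt G$, which is at most $0.071(16K)^{-K}$ because $D\ge(16K)^2$. Step 2 gives

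$$
(2K+3)\eta\ge\big(\tfrac16-0.071\big)(16K)^{-K}.
$$

Since $2K+3\le5K$, we conclude that $\eta\ge(16K)^{-K}/(60K)$. ∎
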